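\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}

\begin{document}

\title{Limits of Change Attribution in Variable Productivity Hawkes Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A change in a self-exciting system may come from the background rate, the susceptibility of the population, or the infectivity of new cases. We determine how well event times can attribute it, for linear Hawkes processes with bounded kernels, started empty and observed on a fixed window as the background rate grows. The null hypothesis is an unknown bounded susceptibility profile or an unknown bounded background. Against any alternative with background bounded away from zero whose mean is reproduced by an interior point of the null, we find the exact limit of the best power. It is always less than one. For an exponential kernel and one step after at least ten mean delays of subcritical activity, a $5\%$ test of variable susceptibility has limiting power below $5.6\%$ against every rise in infectivity, explosive or not, and below $37\%$ against every fall. By contrast, a step in susceptibility can be told from every infectivity profile with a given bound. For smooth kernels of finite order at zero we find the critical step size and the exact power there.
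\end{abstract}

\section{Introduction}

Hawkes processes describe earthquakes, trades and infections as a stream of imported events, each of which may start a cascade \cite{hawkes}. When the observed rate changes, three explanations compete. Importation may have changed. The population may have become more or less susceptible, which affects all active cases at once. Or cases arising after the change may have a different infectivity. These explanations call for different interventions, so one would like the data to choose between them.

Kresin, Baeumer and Phillips \cite{kbp} develop mean-field and change point methods for the last two mechanisms. They prove that variable susceptibility cannot be rewritten path-wise as a variable background \cite[Proposition 2.4]{kbp}. They observe that a step makes the mean intensity jump under variable susceptibility but not under variable infectivity \cite[Remark 3.1]{kbp}, although the two models give essentially the same estimates on their data. Since their information formulas grow with the background rate, one might expect a large enough population to reveal the mechanism. We show how far this is true.

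Confounding between mechanisms has a long history. In epidemiology, a deterministic incidence curve can be described by either a case or an instantaneous reproduction number \cite{fraser,wt}. Unmodelled variation in the background inflates estimated branching ratios \cite{fs}. Within parametric families the difficulty can be overcome: \cite{dgl} tests for constant productivity under a parametric background, and \cite{sornette} shows by simulation that an information criterion separates piecewise constant endogenous and exogenous episodes. Optimal local tests of a known Poisson law against self-excitation are given in \cite{dk}. The closest impossibility result is due to Petrillo \cite{petrillo}: a stationary Hawkes process with a continuous nonzero kernel is a Cox process exactly when the kernel is exponential. In that case a test valid for all Poisson processes has no power beyond its level. That theorem decides when two descriptions coincide. Our question is how much power is available when they do not.

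We leave the time-varying function in the null hypothesis unrestricted, apart from a bound. A rejection then counts against the mechanism itself, whereas rejection of a parametric profile may only mean that its shape was wrong.

Our main result (Theorem~\ref{thm:main}) gives the limit of the best power as the background grows, with an unknown susceptibility or an unknown background as the null. It covers linear Hawkes alternatives with any bounded kernel, provided an interior point of the null has the same mean. Only directions in which the alternative fluctuates \emph{less} than this null point carry evidence, and the limit is below one. For exponential kernels, a single rise in productivity creates at most one such direction, so the power is at most a constant multiple of the level, whatever the window length (Theorem~\ref{thm:step}). The situation is asymmetric: variable infectivity can be rejected consistently, and we find the sharp boundary for doing so (Theorem~\ref{thm:jump}). The proofs use the Gaussian behaviour of Hawkes processes at large backgrounds, studied in \cite{ch,gz}, and the least favourable mixtures of Lehmann and Stein \cite{ls}.

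Section~\ref{sec:model} sets up the testing problems, and Section~\ref{sec:limit} derives the limiting power. Section~\ref{sec:step} treats a single change, Section~\ref{sec:finite} finite backgrounds and repeated changes, and Section~\ref{sec:jump} the infectivity null. Section~\ref{sec:app} evaluates the bounds for the examples of \cite{kbp}.

\section{Model and standing assumptions}
\label{sec:model}

Let $N$ be a simple point process on $[0,T]$, with no earlier events, and with intensity
\[
\lambda(t)=n\mu(t)+\sum_{t_i<t}h(t,t_i).
\]
We call $(\mu,h)$ a \emph{specification}. The real parameter $n>0$ is the background level, written $\lambda_0$ in \cite{kbp}. Limits in $n$ are taken with $T$ fixed. Given a kernel $g$ and a bound $K$, the three mechanisms are the families
\begin{align*}
\cS:&\quad \mu\equiv1,\quad h(t,s)=\sigma(t)g(t-s)&&\text{(variable susceptibility)},\\
\cI:&\quad \mu\equiv1,\quad h(t,s)=\kappa(s)g(t-s)&&\text{(variable infectivity)},\\
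\cB:&\quad \mu\text{ free},\quad h(t,s)=\kappa_1g(t-s)&&\text{(variable background)}.
\end{align*}
The \emph{profile} ($\sigma$, $\kappa$ or $\mu$) ranges over all measurable functions $[0,T]\to[0,K]$, and $\kappa_1$ is a given constant.

\begin{assumption}[Standing conditions]
\begin{enumerate}
\item[(i)] The functions $\mu$ and $h$ are measurable, nonnegative and bounded, and $h(t,s)=0$ for $s\ge t$. If they depend on $n$, their bounds do not.
\item[(ii)] The kernel $g$ is a bounded probability density on $\R_+$, and $\int_0^tg>0$ for all $t>0$.
\end{enumerate}
\end{assumption}

Fix a level $\alpha\in(0,1)$. For a null family $\mathcal N$ and an alternative specification with law $\PP_n$, the best power is
\[
\Pi_n=\sup\big\{\E_{\PP_n}\varphi:\ 0\le\varphi\le1,\ \E\varphi\le\alpha\text{ under every member of }\mathcal N\big\}.
\]
The test $\varphi$ may use $n$, $g$ and full knowledge of the alternative. Upper bounds on $\Pi_n$ therefore also apply to procedures that must estimate these.

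Write $H$ and $G$ for the integral operators with kernels $h(t,s)$ and $g(t-s)\1_{\{s<t\}}$, a star for the adjoint, and $\|\cdot\|$ for the $L^2$ norm. We shall repeatedly use
\begin{align*}
R&=(I-H)^{-1}&&\text{(resolvent)},\\
m&=R\mu&&\text{(mean intensity divided by $n$)},\\
M&=Gm&&\text{(filtered mean)},
\end{align*}
and $d\tilde N=dN-\lambda\,dt$. By the Neumann series, $R-I$ has a bounded kernel. Constants $c,C>0$ do not depend on $n$. We write $\kl(p\|q)$ for the Kullback--Leibler divergence between Bernoulli laws.

\begin{proposition}[Standard tools]
\label{prop:tools}
\begin{enumerate}
\item[(a)] Two specifications with backgrounds bounded away from zero have equivalent laws, and
\[
\log\frac{d\PP'}{d\PP}=\int\log\frac{\lambda'}{\lambda}\,dN-\int(\lambda'-\lambda)\,dt .
\]
\item[(b)] If $u_n$ are deterministic, $\|u_n\|_\infty\to0$ and $\int u_n^2\lambda\,dt\to s^2$ in probability, then $\int u_n\,d\tilde N\Rightarrow\mathrm N(0,s^2)$.
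\item[(c)] For a centred Gaussian vector $\zeta$ and a symmetric convex set $E$, the probability $\PP(\zeta+x\in E)$ is largest at $x=0$.
\end{enumerate}
\end{proposition}

Parts (a) and (b) are Jacod's formula and Rebolledo's theorem \cite[Section II.7 and Theorem II.5.1]{abgk}. Part (c) is Anderson's inequality \cite{anderson}.

\begin{lemma}[Fluctuations about the mean]
\label{lem:fluct}
We have $\E\lambda(t)=nm(t)$. For $f\in L^2$ put $X_n(f)=n^{-1/2}\int f\,(dN-nm\,dt)$.
\begin{enumerate}
\item[(a)] $X_n(f)=n^{-1/2}\int R^*f\,d\tilde N$ and $\E X_n(f)^2=\int m\,(R^*f)^2$.
\item[(b)] For $n\ge1$, $\E X_n(f)^4\le C\|f\|_\infty^4$ and $\E(\lambda(t)/n-m(t))^4\le Cn^{-2}$.
\item[(c)] Let the specification depend on $n$. If $m_n\to m$ weak$^*$ in $L^\infty$ and $R_n^*f\to u$ in $L^2$, then $X_n(f)\Rightarrow\mathrm N(0,\int mu^2)$, where $X_n$ is centred with $m_n$.
\end{enumerate}
\end{lemma}

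\begin{proof}
The process is dominated by a linear birth process with immigration, so all moments are finite. Taking expectations gives $\E\lambda=n\mu+H\E\lambda$. Hence $\E\lambda=nm$ and
\begin{equation}
\label{eq:lam}
\lambda(t)-nm(t)=\sqrt n\,X_n(h(t,\cdot)).
\end{equation}
By Fubini's theorem, $\int u\,d\tilde N=\sqrt n\,X_n(u-H^*u)$. Taking $u=R^*f$ and using the martingale isometry proves (a). In particular $\E N(T)^2\le Cn^2$. The Burkholder--Davis--Gundy inequality gives $\E(\int u\,d\tilde N)^4\le C\|u\|_\infty^4\E N(T)^2$, which with \eqref{eq:lam} proves (b). For (c), the isometry allows us to replace $R_n^*f$ by $u$ and to assume that $u$ is bounded. Then $n^{-1}\int u^2\lambda\to\int u^2m$ in probability by (b), and Proposition~\ref{prop:tools}(b) applies.
\end{proof}

\section{Mean-field twins and limiting power}
\label{sec:limit}

Fix an alternative $(\mu,h)$ with $\inf\mu>0$, and let the null be $\cS$ or $\cB$. The profile that reproduces the mean $m$ of the alternative is
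\[
\sigma=\frac{m-1}{M}\quad\text{for }\cS,\qquad \mu^\circ=m-\kappa_1M\quad\text{for }\cB .
\]
We call the resulting specification the \emph{twin} and mark its objects with a circle. It is \emph{interior} if its profile on $(0,T]$ stays in a compact subset of $(0,K)$.

For an alternative in $\cI$, the twin in $\cS$ has $\sigma=G(\kappa m)/Gm$. This is a weighted average of past infectivities, in the manner of the instantaneous reproduction number \cite{fraser}. It is interior whenever $\kappa$ stays in a compact subset of $(0,K)$.

Since the means agree, any evidence must come from the fluctuations. These are compared by the operator
\[
A=m^{-1/2}(I-H^\circ)(I-H)^{-1}m^{1/2}
\]
on $L^2[0,T]$. It is invertible, and $A-I$ is Hilbert--Schmidt. Let $0<r_1\le r_2\le\cdots$ be the eigenvalues of $AA^*$ that lie \emph{below one}, with orthonormal eigenfunctions $e_k$. The list may be empty, finite or infinite, and $\sum(1-r_k)^2<\infty$. For independent standard normal variables $\zeta_k$, the series
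\[
U=\sum_k(r_k^{-1}-1)(\zeta_k^2-1),\qquad U'=\sum_k(r_k^{-1}-1)(r_k\zeta_k^2-1)
\]
converge almost surely. If the list is nonempty, the first summand of each has a positive density on a right half-line. Both laws are therefore continuous and unbounded above, and $U$ has a unique $\alpha$-quantile $c_\alpha$. Define
\begin{equation}
\label{eq:Pi}
\Pi=\PP(U'\le c_\alpha),
\end{equation}
with $\Pi=\alpha$ if the list is empty. In either case $\alpha\le\Pi<1$.

\subsection{Likelihood expansion}

\begin{lemma}[Quadratic expansion]
\label{lem:expand}
Let $\lambda,\lambda'$ be the intensities of two specifications, possibly depending on $n$, with $\mu,\mu'\ge c$. Under the first, put
\[
Y_n=\frac{\lambda'-\lambda}{\sqrt{nm}},\qquad d\xi_n=\frac{d\tilde N}{\sqrt{nm}} .
\]
If $\E\int Y_n^2=O(1)$ and $\E\int Y_n^4=o(n)$, then
\[
\log\frac{d\PP_n'}{d\PP_n}=\int Y_n\,d\xi_n-\frac12\int Y_n^2\,dt+o_{\PP}(1).
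\]
\end{lemma}

\begin{proof}
Put $x=(\lambda'-\lambda)/\lambda$ and $\rho=\lambda/(nm)\ge c$. With probability tending to one, $N(T)\le Cn$. Both intensities then lie between constant multiples of $n$, so $|\log(1+x)-x+x^2/2|\le C|x|^3$. The log-likelihood ratio is thus
\[
\int x\,d\tilde N-\frac12\int x^2\lambda\,dt-\frac12\int x^2\,d\tilde N+O\Big(\int|x|^3dN\Big).
\]
The last integral has mean at most $Cn^{-1/2}\E\int|Y_n|^3$, which tends to zero by Cauchy--Schwarz. The third has variance at most $Cn^{-1}\E\int Y_n^4\to0$. For the first two,
\begin{align*}
\E\Big(\int x\,d\tilde N-\int Y_n\,d\xi_n\Big)^2&\le C\,\E\int Y_n^2(\rho-1)^2,\\
\E\int|x^2\lambda-Y_n^2|&\le C\,\E\int Y_n^2|\rho-1| .
\end{align*}
Both bounds tend to zero by Cauchy--Schwarz and Lemma~\ref{lem:fluct}(b).
\end{proof}

\subsection{The best attainable power}

\begin{theorem}[Exact limiting power]
\label{thm:main}
Let the null be $\cS$ or $\cB$. For every fixed alternative with $\inf\mu>0$ and an interior twin,
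\[
\lim_{n\to\infty}\Pi_n=\Pi<1,\qquad\text{and}\qquad \kl(\Pi\|\alpha)\le\tfrac12\|A-I\|_{\mathrm{HS}}^2 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the Gaussian experiment.} Work under the twin, and write
\begin{equation}
\label{eq:xi}
\xi_n(f)=\int f\,d\xi_n=n^{-1/2}\int(I-H^{\circ*})(f/\sqrt m)\,(dN-nm\,dt).
\end{equation}
By Lemma~\ref{lem:fluct}, $\E\xi_n(f)^2=\|f\|^2$, and the $\xi_n(f)$ converge jointly in law to the Wiener integrals $\xi(f)$ of a standard Brownian motion $\xi$.

Add $n^{-1/2}\omega$ to the twin's profile, with $\omega$ bounded. For large $n$ the result belongs to the null. The corresponding $Y_n(t)$ is $w(t)+O(n^{-1/2})$ in $L^4(\PP)$, uniformly in $t$, where $w=\omega M/\sqrt m$ for $\cS$ and $w=\omega/\sqrt m$ for $\cB$. These $w$ are dense in $L^2$, because $M>0$ on $(0,T]$. By Lemma~\ref{lem:expand}, the likelihood ratio converges in law to
\[
L_w=\exp\{\xi(w)-\|w\|^2/2\},
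\]
the density of the law that shifts each $\xi(f)$ by $\langle w,f\rangle$.

Next consider the alternative. Equality of the means gives
\begin{equation}
\label{eq:diff}
\lambda(t)-\lambda^\circ(t)=\int(h-h^\circ)(t,s)\,\big(dN(s)-nm(s)\,ds\big).
\end{equation}
By Lemma~\ref{lem:fluct}(a), $Y_n(t)=\xi_n(b(t,\cdot))$, where $b$ is the kernel of
\[
B=m^{-1/2}(H-H^\circ)R^\circ m^{1/2}=I-A^{-1}.
\]
This kernel is bounded and vanishes for $s\ge t$, so Lemma~\ref{lem:expand} applies. Approximate $b$ in $L^2([0,T]^2)$ by
\[
\hat b(t,s)=\sum_{l<k}c_{kl}\1_{I_k}(t)\1_{I_l}(s),
\]
where $(I_k)$ is an ordered partition into intervals. With $\hat Y_n(t)=\xi_n(\hat b(t,\cdot))$, both $\int\hat Y_n\,d\xi_n$ and $\int\hat Y_n^2$ are polynomials in the $\xi_n(\1_{I_k})$. By Lemma~\ref{lem:fluct},
\[
\E\int(Y_n-\hat Y_n)^2=\|b-\hat b\|^2,\qquad
\E\Big(\int(Y_n-\hat Y_n)\,d\xi_n\Big)^2=\|b-\hat b\|^2+o(1).
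\]
The likelihood ratio of the alternative therefore converges in law to
\[
L=\exp\Big\{\int Y\,d\xi-\frac12\int Y^2dt\Big\},\qquad Y(t)=\xi(b(t,\cdot)).
\]
The $Y(t)$ are Gaussian with bounded variances, so Novikov's condition holds on short intervals and $\E L=1$ \cite[Corollary 3.5.14]{ks}. Let $\PP^A$ be the law with density $L$. By Girsanov's theorem, $W(f)=\xi(f-B^*f)$ is a white noise under $\PP^A$. Thus $\xi(f)=W(A^*f)$ is centred Gaussian with covariance operator $AA^*$, and the divergence of $\PP^A$ from Wiener measure is
\begin{equation}
\label{eq:KLlimit}
\tfrac12\,\E^A\!\int Y^2=\tfrac12\|BA\|_{\mathrm{HS}}^2=\tfrac12\|A-I\|_{\mathrm{HS}}^2 .
\end{equation}

Now take level $\alpha$ tests $\varphi_n$ whose powers tend to $\limsup\Pi_n$ along a sequence. Pass to a subsequence on which $(\varphi_n,\xi_n(f_1),\xi_n(f_2),\dots)$ converges in law, for an orthonormal basis $(f_i)$. Each likelihood ratio above is approximated in probability by continuous functions of finitely many $\xi_n(f_i)$, so it converges jointly with this vector. It is uniformly integrable, since it and its limit have mean one. Hence $\varphi=\E[\varphi_\infty\mid\xi]$ satisfies
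\[
\E\varphi L=\limsup\Pi_n,\qquad \E\varphi L_w\le\alpha .
\]
The inequality extends to all $w\in L^2$, because $w\mapsto L_w$ is continuous in $L^1$.

\emph{Step 2: no test in the Gaussian experiment beats $\Pi$.} In an eigenbasis of $AA^*$, the coordinates of $\xi$ are independent under $\PP^A$, with variances $\rho_i$ satisfying $\sum(\rho_i-1)^2<\infty$. Let $\PP^+$ be the centred product law with variances $\max(\rho_i,1)$. Raising finitely many variances above one gives a Gaussian mixture of shifts. These mixtures converge to $\PP^+$ in total variation, because the product of the remaining Hellinger affinities tends to one. So $\E^+\varphi\le\alpha$.

The laws $\PP^A$ and $\PP^+$ differ only in the coordinates $\xi(e_k)$. They are equivalent by Kakutani's theorem, as the product of affinities is positive, and
\[
\frac{d\PP^A}{d\PP^+}\propto\exp\Big\{-\frac12\sum_k(r_k^{-1}-1)(\xi(e_k)^2-1)\Big\}.
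\]
The Neyman--Pearson lemma gives $\E^A\varphi\le\Pi$, so $\limsup\Pi_n\le\Pi$. The Neyman--Pearson test also has size $\alpha$ under Wiener measure. The data processing inequality and \eqref{eq:KLlimit} then give the bound on $\kl(\Pi\|\alpha)$.

\emph{Step 3: attainment over the whole null.} We may assume that the list $(r_k)$ is nonempty. Fix $\alpha'<\alpha$ and a finite number $j$ of its terms. Let $c'$ be the $\alpha'$-quantile of the $j$th partial sum of $U$. Regard \eqref{eq:xi} as a function of the data, and reject when both
\begin{equation}
\label{eq:test}
\sum_{k\le j}(r_k^{-1}-1)(\xi_n(e_k)^2-1)\le c',\qquad
\int_0^T\Big(\frac{N(t)}n-\int_0^tm\Big)^2dt\le n^{-1/2}.
\end{equation}
Under the alternative, the second condition holds with probability tending to one. By Lemma~\ref{lem:fluct}, the $\xi_n(e_k)$ are asymptotically centred Gaussian with covariances $\langle A^*e_k,A^*e_l\rangle=r_k\1_{\{k=l\}}$. The limiting power therefore approaches $\Pi$ as $\alpha'\uparrow\alpha$ and $j$ exhausts the list.

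It remains to show that the test has level $\alpha$ for all large $n$. Suppose that it rejects with probability above $\alpha$ along some sequence of null specifications, with means $m_n$. Since $N(t)/n$ has variance $O(1/n)$ uniformly, the second condition forces $\int_0^\cdot m_n\to\int_0^\cdot m$ in $L^2$. The $m_n$ are uniformly bounded, so $m_n\to m$ weak$^*$.

We claim that $R_n^*f\to u:=R^{\circ*}f$ for each $f\in L^2$. For $\cB$ the resolvents coincide. For $\cS$, we have $Gm_n\to M$ pointwise and boundedly, and $\sigma_nGm_n=m_n-1\to\sigma M$ weak$^*$. Since $M>0$, this implies $\sigma_n\to\sigma$ weak$^*$. Compactness of $G^*$ now gives
\[
R_n^*f-u=R_n^*G^*\big((\sigma_n-\sigma)u\big)\to0 .
\]
By Lemma~\ref{lem:fluct}(c), $(\xi_n(e_k))_{k\le j}$ is a deterministic shift of an asymptotically standard normal vector. Along a subsequence, the shift converges or tends to infinity. The first condition in \eqref{eq:test} defines a centred ellipsoid, so its limiting probability is at most $\alpha'$ by Proposition~\ref{prop:tools}(c). This is a contradiction.
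\end{proof}

\subsection{Discussion}

Formula \eqref{eq:Pi} ignores all eigenvalues above one. Excess variability can be blamed on small irregularities of the unknown profile, while a lack of variability cannot. Accordingly, the optimal test rejects when the data follow the mean \emph{too closely} in certain directions.

The upper bound uses only perturbations $n^{-1/2}\omega$ of the twin, and smooth $\omega$ suffice. It therefore holds for any smaller null that contains these perturbations. A narrower parametric comparison may be consistent, but its extra power then comes from the assumed shape of the profile.

\section{Attribution and single-change limits}
\label{sec:step}

We now take the single-step model of \cite{kbp}:
\[
g(s)=\beta e^{-\beta s},\qquad \kappa(t)=\kappa_1+\delta\1_{\{t\ge t^\ast\}},\qquad 0<t^\ast<T,
\]
with $0<\kappa_1<1$ and $\kappa_2:=\kappa_1+\delta>0$. Explosive values $\kappa_2\ge1$ are allowed. Put
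\[
v=\frac12+\frac1{\beta t^\ast}.
\]
In each case below the twin's profile is bounded and bounded away from zero. We take $K$ above its supremum on $[0,T]$, so that Theorem~\ref{thm:main} applies.

\begin{theorem}[Bounds that do not depend on the window]
\label{thm:step}
The following hold for every $T>t^\ast$.
\begin{enumerate}
\item[(a)] If the step is in infectivity, $\delta>0$, and the null is $\cS$, then
\[
\Pi\le\alpha\sqrt{1+v\log(3/2)} .
\]
\item[(b)] If the step is in infectivity, of either sign, and the null is $\cS$, then
\[
\kl(\Pi\|\alpha)\le0.3\,(1+v)\,\delta^2 .
\]
\item[(c)] If the step is in susceptibility, $\delta>0$, and the null is $\cB$, then
\[
\Pi\le\alpha\sqrt{1+\frac{v\delta}{(1+\delta)(1-\kappa_1)}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale time so that $\beta=1$. Write $\|x\|_m^2=\int x^2/m$ and
\[
\cQ(x)=\|(I-H^\circ)x\|_m^2-\|(I-H)x\|_m^2 .
\]
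With $w=m^{-1/2}(I-H)x$ we have $\cQ(x)=\|Aw\|^2-\|w\|^2$, and $A^*A$ has the same eigenvalues as $AA^*$. Put $z=Gx$, so that $x=z'+z$ and $z(0)=0$.

\emph{Before the change.} Let $\varrho=1-\kappa_1$. On $[0,t^\ast)$ we have $M=(1-e^{-\varrho t})/\varrho$ and $m=M+M'$. The left limits $m_*,M_*$ at $t^\ast$ satisfy
\[
\max(1,M_*)\le m_*\le1/\varrho .
\]
Both $(I-H)x$ and $(I-H^\circ)x$ equal $z'+\varrho z$ on this interval. Let $E_0=\int_0^{t^\ast}(z'+\varrho z)^2/m$. By Cauchy--Schwarz, $z(t^\ast)^2\le V(t^\ast)E_0$, where
\[
V(t)=\int_0^te^{-2\varrho(t-s)}m(s)\,ds=\tfrac12M(t)^2+M(t)M'(t).
\]
The last equality holds because both sides vanish at zero and solve $V'=m-2\varrho V$. Since $M'/M=\varrho/(e^{\varrho t}-1)\le1/t$, the linear functional $a=z(t^\ast)/M_*$ satisfies
\begin{equation}
\label{eq:a}
a^2\le vE_0 .
\end{equation}

For (a) and (c) it suffices to prove $\cQ(x)\ge-\theta a^2$ with the appropriate $\theta$. Indeed, $\cQ$ is then nonnegative on a hyperplane, so at most one eigenvalue lies below one. By \eqref{eq:a},
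\[
\|(I-H)x\|_m^2\le(1+\theta v)\|(I-H^\circ)x\|_m^2,
\]
so such an eigenvalue satisfies $r_1\ge1/(1+\theta v)$. If $\PP(|\zeta_1|\le s)=\alpha$, concavity of $s\mapsto\PP(|\zeta_1|\le s)$ gives
\[
\Pi=\PP\big(|\zeta_1|\le s/\sqrt{r_1}\big)\le\alpha\sqrt{1+\theta v}.
\]

\emph{After the change.} Under both alternatives, $m'=1-(1-\kappa_2)m$ for $t>t^\ast$. On any subinterval, for $y$ with $y'\in L^2$ and smooth $d$, integration by parts gives
\begin{multline}
\label{eq:parts}
\int\frac{\{y'+(1-\kappa_2+d)y\}^2-\{y'+(1-\kappa_2)y\}^2}{m}\\
=\Big[\frac{d\,y^2}m\Big]+\int\frac{y^2}{m}\Big\{-d'+d\Big(\frac1m+1-\kappa_2+d\Big)\Big\}.
\end{multline}

\emph{Proof of (c).} The twin has $\mu^\circ=1+\delta M\1_{\{t\ge t^\ast\}}$. Apply \eqref{eq:parts} with $y=z$ and $d=\delta$. The expression in braces on the right is $\delta(1/m+1-\kappa_1)>0$, and $m(t^\ast+)=m_*+\delta M_*$. Hence
\[
\cQ(x)\ge-\frac{\delta M_*^2a^2}{m_*+\delta M_*}\ge-\frac{\delta\,a^2}{(1+\delta)(1-\kappa_1)} .
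\]

\emph{Proof of (a).} For $u=t-t^\ast>0$ we have $Hx=\kappa_2z-\delta z(t^\ast)e^{-u}$. Taking $x=m$ shows that the twin's profile is $\sigma=\kappa_2-d$, where $d=\delta M_*e^{-u}/M$. Put $y=z-aM$, so that $y(t^\ast)=0$. Since $(I-H)m=(I-H^\circ)m=1$,
\begin{equation}
\label{eq:resid}
(I-H)x=a+y'+(1-\kappa_2)y,\qquad (H-H^\circ)x=d\,y .
\end{equation}
From $(Md)'=-Md$ and $M'=1-(1-\sigma)M$ we get $-d'=d\,(1/M+\kappa_2-d)$. Thus $\kappa_2$ cancels from the right side of \eqref{eq:parts}:
\begin{equation}
\label{eq:cancel}
-d'+d\Big(\frac1m+1-\kappa_2+d\Big)=d\Big(1+\frac1m+\frac1M\Big).
\end{equation}
As $d>0$, we may drop the boundary term at $T$ and complete the square:
\[
\cQ(x)\ge\int_{t^\ast}^T\frac dm\Big\{\Big(1+\frac1m+\frac1M\Big)y^2+2ay\Big\}
\ge-a^2\int_{t^\ast}^T\frac{\delta M_*e^{-u}}{m(M+1)+M}.
\]
Because $m_*\le1/(1-\kappa_1)$, the mean $m$ increases after the change. So $m\ge M_*$, and $M'=m-M$ gives $M\ge M_*$. Also $m'\ge(\delta-1)m$, whence $e^um\ge m_*e^{\delta u}$. The last integral is therefore at most
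\[
\int_0^\infty\frac{\delta M_*\,du}{m_*(M_*+1)e^{\delta u}+M_*}
=\log\Big(1+\frac{M_*}{m_*(M_*+1)}\Big)\le\log\frac32,
\]
since $M_*/\{m_*(M_*+1)\}\le1/(m_*+1)\le1/2$.

\emph{Proof of (b).} The formula for $d$ and \eqref{eq:resid} hold for either sign of $\delta$. Write $p=(I-H)x$ and $q(u)=\int_0^ue^{-(1-\kappa_2)s}ds$. For $t^\ast\le s\le t$,
\[
y(t)=\int_{t^\ast}^te^{-(1-\kappa_2)(t-r)}p(r)\,dr-aq(u),\qquad
m(t)=m(s)e^{-(1-\kappa_2)(t-s)}+q(t-s).
\]
The second identity gives $q(u)\le m(t)$ and $\int_{t^\ast}^te^{-2(1-\kappa_2)(t-s)}m(s)\,ds\le m(t)q(u)$. By Cauchy--Schwarz and \eqref{eq:a},
\[
y(t)^2\le(1+v)\,m(t)\,q(u)\,\|p\|_m^2 .
\]
Now $\|p\|_m=\|w\|$, and $(A-I)w$ equals $d\,y/\sqrt m$ after the change and zero before it. We have thus bounded each row of the kernel of $A-I$, and
\[
\|A-I\|_{\mathrm{HS}}^2\le(1+v)\int d^2q\,du .
\]
Let $\Psi(u)=1+\int_0^ue^{\kappa_2s}ds\ge1+u$. Then
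\[
e^uM=M_*+\int_0^ue^sm(t^\ast+s)\,ds\ge M_*\Psi(u),
\]
so $|d|\le|\delta|/\Psi$. Also $q\le(1-e^{-u})\Psi'$. Integrating by parts,
\[
\int d^2q\,du\le\delta^2\int_0^\infty\frac{e^{-u}}{\Psi(u)}\,du
\le\delta^2\int_0^\infty\frac{e^{-u}}{1+u}\,du\le0.6\,\delta^2 .
\]
The last integral is $0.596\ldots$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

To see the size of these bounds, take $\alpha=0.05$ and $\beta t^\ast\ge10$, so that $v\le0.6$. Part (a) gives $\Pi<0.056$ for every rise in infectivity. For a fall we have $|\delta|<1$, and part (b) gives $\Pi<0.37$, because $\kl(0.37\|0.05)>0.48$. Part (c) limits what \cite[Proposition 2.4]{kbp} can deliver statistically. No background reproduces a rise in susceptibility path by path, yet the best test has limiting power at most a constant times its level.

\section{Finite backgrounds and repeated changes}
\label{sec:finite}

For subcritical infectivity profiles the obstruction is present at every $n$. Let $\bar G(u)=\int_u^\infty g$ and
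\[
k(x)=\int_0^\infty(u-|x|)_+\,g(u)^2du+\|g\|_{L^2(\R_+)}^2\int_0^\infty\bar G(u)\bar G(u+|x|)\,du .
\]
This is finite if $g$ has a finite mean. For the exponential kernel, $k(x)\le\frac12e^{-\beta|x|}$.

\begin{proposition}[Bounded information at every background]
\label{prop:finite}
Let $\kappa$ be a right-continuous infectivity profile of bounded variation, with $0\le\kappa\le\bar\kappa<1$ and $K\ge\bar\kappa$. Let $\PP_n^\circ$ be its twin in $\cS$. For all $n$ and $T$, both $\KL(\PP_n\|\PP_n^\circ)$ and $\KL(\PP_n^\circ\|\PP_n)$ are at most
\[
\mathcal E=(1-\bar\kappa)^{-5}\iint_{(0,T]^2}k(\gamma-\gamma')\,|d\kappa(\gamma)|\,|d\kappa(\gamma')| .
\]
Consequently $\kl(\Pi_n\|\alpha)\le\mathcal E$ and $\kl(\alpha\|\Pi_n)\le\mathcal E$.
\end{proposition}

\begin{proof}
We have $x\log(x/y)-x+y\le(x-y)^2/(2\min(x,y))$. So each divergence is at most $(2n)^{-1}\E\int(\lambda-\lambda^\circ)^2$, under the relevant law. The function $m\ge1$ and the $L^2$ operator norms of $R$ and $R^\circ$ are at most $(1-\bar\kappa)^{-1}$. By \eqref{eq:diff} and Lemma~\ref{lem:fluct}(a), each divergence is at most
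\begin{multline*}
\frac1{2(1-\bar\kappa)^3}\iint_{s<t}\{\kappa(s)-\sigma(t)\}^2g(t-s)^2\\
\le\frac1{(1-\bar\kappa)^3}\Big[\iint_{s<t}\{\kappa(s)-\kappa(t)\}^2g(t-s)^2+\|g\|_{L^2(\R_+)}^2\|\kappa-\sigma\|^2\Big].
\end{multline*}
Use $|\kappa(s)-\kappa(t)|\le\int_{(s,t]}|d\kappa|$. The set of $t$ for which $(t-u,t]$ contains both $\gamma$ and $\gamma'$ has length at most $(u-|\gamma-\gamma'|)_+$, which yields the first term of $k$. In the weighted average defining $\sigma(t)$, the times before $\gamma\le t$ have total weight at most
\[
\frac{\int_{t-\gamma}^tg}{(1-\bar\kappa)\int_0^tg}\le\frac{\bar G(t-\gamma)}{1-\bar\kappa}.
\]
Hence $|\kappa(t)-\sigma(t)|\le(1-\bar\kappa)^{-1}\int_{(0,t]}\bar G(t-\gamma)\,|d\kappa(\gamma)|$. Squaring and integrating yields the second term. The final assertion follows by data processing.
\end{proof}

For the exponential kernel, $J$ well-separated steps of size $\delta$ thus carry information $O(J\delta^2)$. This order is sharp. The same argument shows that the sign condition in Theorem~\ref{thm:step}(c) is needed.

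\begin{proposition}[When evidence accumulates]
\label{prop:repeat}
Let $g$ be exponential and $K>1$.
\begin{enumerate}
\item[(a)] Consider infectivity profiles that alternate between two levels, at distance $\delta>0$, in a fixed compact subset of $(0,1)$. Suppose every regime lasts at least $1/\beta$ and there are $J\ge1$ falls. Along any sequence of such profiles and windows, with null $\cS$, we have $\Pi\to1$ if and only if $J\delta^2\to\infty$.
\item[(b)] For a fixed fall in susceptibility as in Section~\ref{sec:step}, of size less than $1-\kappa_1$, and null $\cB$, we have $\Pi\to1$ as $T\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\beta=1$. In (a), Proposition~\ref{prop:finite} gives $\kl(\alpha\|\Pi)\le CJ\delta^2$, which proves necessity.

For sufficiency, let $\kappa_2$ be the lower level and $\gamma$ the time of a fall. Set $y(t)=\sin\pi(t-\gamma)$ on $[\gamma,\gamma+1]$, zero elsewhere, and $x=y'+y$. Then $Gx=y$, $Hx=\kappa_2y$ and $H^\circ x=\sigma y$. On this interval $d=\kappa_2-\sigma$ satisfies
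\[
Md=G\big((\kappa_2-\kappa)m\big)\le-\delta e^{-2},\qquad (Md)'=-Md .
\]
So \eqref{eq:parts} and \eqref{eq:cancel} apply. They give $\cQ(x)\le-c\delta\|(I-H)x\|_m^2$, with $c$ depending only on the compact set. Different falls give functions with disjoint supports. By the min-max principle, $r_J\le1-c\delta$.

In the Gaussian experiment, reject when $\sum_{k\le J}\xi(e_k)^2$ is below the $\alpha$-quantile $\chi^2_{J,\alpha}$ of $\chi^2_J$. This test has level $\alpha$ under all shifts by Proposition~\ref{prop:tools}(c). Step 2 of the proof of Theorem~\ref{thm:main} therefore gives
\[
\Pi\ge\PP\{(1-c\delta)\chi_J^2\le\chi^2_{J,\alpha}\},
\]
which tends to one when $\delta\sqrt J\to\infty$.

In (b), the twin is interior because $M\le1/(1-\kappa_1)$. Use the same functions $y$ on consecutive unit intervals after $t^\ast$, and apply \eqref{eq:parts} with $d=\kappa_2-\kappa_1<0$. This yields $\lfloor T-t^\ast\rfloor$ eigenvalues below a fixed constant less than one, and the same test applies.
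\end{proof}

In practical terms, the sample size for rejecting variable susceptibility in favour of variable infectivity is the number of abrupt changes. Additional cases do not replace additional changes.

\section{Testing, smoothing, and the susceptibility jump}
\label{sec:jump}

Now let the null be $\cI$, and let the alternative be a step $\kappa_1+\delta\1_{\{t\ge t^\ast\}}$ in susceptibility, with $0<\kappa_1<K$ and $0<t^\ast<T$. There is no twin, because the mean jumps. An infectivity profile can only approximate the jump, and its accuracy depends on the behaviour of $g$ at zero. Assume that, for an integer $\nu\ge1$,
\begin{equation}
\label{eq:order}
g\in C^\nu[0,T],\qquad g^{(i)}(0)=0\ \ (0\le i\le\nu-2),\qquad c_g:=g^{(\nu-1)}(0)>0 .
\end{equation}
Exponential and Omori kernels have $\nu=1$. For Erlang kernels, $\nu$ is the shape parameter.

Let $m_*,M_*$ be the values of $m,M$ at $t^\ast$ under constant productivity $\kappa_1$. For a sign $s\in\{-1,1\}$ define
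\begin{equation}
\label{eq:Gamma}
\Gamma=\inf\Big\{\int_\R\big(s\1_{\{x>0\}}-F(x)\big)^2dx:\ -\kappa_1\le F^{(\nu)}\le K-\kappa_1\Big\},
\end{equation}
with derivatives in the sense of distributions. A slow smooth transition is feasible, so $\Gamma<\infty$. The constraint is preserved under $L^2_{\mathrm{loc}}$ limits and is violated by a step, so $\Gamma>0$.

Thresholds for detecting a jump against a smooth point process rate are studied in \cite{bms}. To obtain the exact constant here, we follow the principle that convex hypotheses are best separated through their closest pair \cite{gjn}. Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}[Sharp boundary for rejecting variable infectivity]
\label{thm:jump}
Assume \eqref{eq:order}. Let $\delta=\delta_n\to0$ have sign $s$, and put
\[
\varepsilon=\Big(\frac{|\delta|M_*}{c_gm_*}\Big)^{1/\nu}.
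\]
If $n\delta^2\varepsilon M_*^2/m_*\to\Theta^2$ with $\Theta\in[0,\infty]$, then
\[
\Pi_n\to\Phi\big(\Theta\sqrt\Gamma-z_\alpha\big).
\]
The critical step size is thus of order $n^{-\nu/(2\nu+1)}$. For fixed $\delta\ne0$, $\Pi_n\to1$.
\end{theorem}

\begin{proof}
By \eqref{eq:order}, $(Gf)^{(\nu)}=c_gf+g^{(\nu)}*f$. This Volterra operator has inverse $c_g^{-1}(I+D)$, where $D$ is convolution with a bounded function. Hence
\begin{equation}
\label{eq:inverse}
G^{-1}f=c_g^{-1}(I+D)f^{(\nu)},\qquad (G^*)^{-1}p=c_g^{-1}(I+D^*)(-1)^\nu p^{(\nu)},
\end{equation}
for $f,p$ with bounded $\nu$th derivatives that vanish near $0$ and near $T$ respectively. Let $m_n,M_n$ belong to the alternative. They converge uniformly to their continuous counterparts for $\delta=0$, and the first $\nu$ derivatives of $M_n$ are uniformly bounded. Write $x=(t-t^\ast)/\varepsilon$.

\emph{Upper bound, for $\Theta<\infty$.} In \eqref{eq:Gamma} we may require that $f=s\1_{\{x>0\}}-F$ has compact support and that $F^{(\nu)}$ stays in a compact subset of $(-\kappa_1,K-\kappa_1)$. Indeed, if $F$ is feasible and $f\in L^2$, interpolation on unit intervals bounds $f,\dots,f^{(\nu)}$ away from the origin. Multiplying $f$ by a smooth cutoff of width $r$, with values in $[0,1]$ and equal to one near zero, violates the constraint by $O(1/r)$. A slight dilation then makes the constraint strict, at an arbitrarily small cost.

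For such an $F$, put
\[
F_n(t)=|\delta|F(x)M_n(t),\qquad \kappa_n=\kappa_1+\frac{G^{-1}F_n}{m_n}.
\]
By Leibniz's rule, $F_n^{(\nu)}=c_gm_*F^{(\nu)}(x)+o(1)$ uniformly. This tends to zero in $L^1$, so \eqref{eq:inverse} gives $\kappa_n=\kappa_1+F^{(\nu)}(x)+o(1)$ uniformly. Thus $\kappa_n$ is a null profile for large $n$, and $\kappa_n\to\kappa_1$ in $L^2$.

Apply Lemma~\ref{lem:expand} under the alternative, with $\lambda'$ the intensity for $\kappa_n$. Since $G(\kappa_nm_n)=\kappa_1M_n+F_n$,
\[
w_n:=\E Y_n=-\sqrt n\,|\delta|\,f(x)M_n/\sqrt{m_n}.
\]
So $\|w_n\|\to\Theta\|f\|$ and $\|w_n\|_\infty=o(\sqrt n)$. By Lemma~\ref{lem:fluct}, $Y_n-w_n$ has bounded fourth moments, and $\E\int(Y_n-w_n)^2\to0$ because both profiles tend to $\kappa_1$ in $L^2$. The log-likelihood ratio is therefore
\[
\int w_n\,d\xi_n-\tfrac12\|w_n\|^2+o_\PP(1).
\]
By Proposition~\ref{prop:tools}(b), it converges in law to $\mathrm N(-\Theta^2\|f\|^2/2,\ \Theta^2\|f\|^2)$. The Neyman--Pearson lemma gives $\limsup\Pi_n\le\Phi(\Theta\|f\|-z_\alpha)$. Now take the infimum over $F$.

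\emph{Lower bound, for $\Theta>0$.} Here $n\varepsilon\to\infty$. For nonzero $q\in C_c^\infty(\R)$, set $p(t)=c_g\varepsilon^\nu q(x)$ and $\psi=(G^*)^{-1}p$. By \eqref{eq:inverse},
\[
\psi=(-1)^\nu q^{(\nu)}(x)+O(\varepsilon),
\]
and $\psi$ vanishes for $t>t^\ast+C\varepsilon$. Define
\[
S_n=\int\psi\,(dN-n\,dt)-K\int p_+\,dN,\qquad V_n=\int\psi^2dN,
\]
and reject when $S_n>z_{\alpha'}\sqrt{V_n}$, where $\alpha'<\alpha$.

Along any sequence in $\cI$, and under the alternative, $\E V_n\ge cn\varepsilon\to\infty$. Lemma~\ref{lem:fluct} shows that $V_n/\E V_n$ and $\int\psi^2\lambda\,dt/\E V_n$ tend to one in probability. Hence $\int\psi\,d\tilde N/\sqrt{V_n}\Rightarrow\mathrm N(0,1)$. Under any member of $\cI$,
\[
\int\psi\,(\lambda-n)\,dt=\int\kappa p\,dN\le K\int p_+\,dN,
\]
so $S_n\le\int\psi\,d\tilde N$. The test therefore has level $\alpha$ for all large $n$.

Under the alternative, $S_n-\E S_n=\int R_n^*(\psi-Kp_+)\,d\tilde N$. The integrand differs from $\psi$ by $O(\varepsilon)=o(\|\psi\|)$ in $L^2$, so $(S_n-\E S_n)/\sqrt{V_n}\Rightarrow\mathrm N(0,1)$. Moreover $\E V_n\sim n\varepsilon m_*\|q^{(\nu)}\|^2$. Using $m_n-1=\kappa_1Gm_n+\delta M_n\1_{\{t\ge t^\ast\}}$, we find
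\[
\E S_n=n\delta\int_{t^\ast}^T\psi M_n-n\int\{(K-\kappa_1)p_++\kappa_1p_-\}m_n
=n|\delta|\varepsilon M_*\{\ell(q)+o(1)\},
\]
where
\[
\ell(q)=s\int_0^\infty(-1)^\nu q^{(\nu)}-\int_\R\{(K-\kappa_1)q_++\kappa_1q_-\}.
\]
When $\ell(q)>0$, the power tends to $\Phi(\Theta\ell(q)/\|q^{(\nu)}\|-z_\alpha)$.

It remains to show that $\ell^*:=\sup_q\ell(q)_+/\|q^{(\nu)}\|$ is at least $\sqrt\Gamma$. Suppose $\ell^*<\infty$. On the subspace $\{(q,(-1)^\nu q^{(\nu)})\}$ of $L^1\times L^2$, the linear functional $s\int_0^\infty(-1)^\nu q^{(\nu)}$ is dominated by the continuous sublinear functional
\[
(q_1,q_2)\mapsto\int\{(K-\kappa_1)(q_1)_++\kappa_1(q_1)_-\}+\ell^*\|q_2\| .
\]
The Hahn--Banach theorem gives $\eta\in L^\infty$ and $f\in L^2$, with $-\kappa_1\le\eta\le K-\kappa_1$ and $\|f\|\le\ell^*$, such that
\[
s\int_0^\infty(-1)^\nu q^{(\nu)}=\int\eta q+\int f\,(-1)^\nu q^{(\nu)}\qquad\text{for all }q .
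\]
Thus $F=s\1_{\{x>0\}}-f$ has $F^{(\nu)}=\eta$, and $\sqrt\Gamma\le\ell^*$.

Finally, for fixed $\delta$ use the same test with $\varepsilon=n^{-1/2}$ and any $q$ such that $s\int_0^\infty(-1)^\nu q^{(\nu)}>0$. Then $\E S_n\ge cn\varepsilon$ for large $n$, while $\E V_n$ and the variance of $S_n$ are $O(n\varepsilon)$. The power tends to one.
\end{proof}

For $\nu=1$ the constant is explicit. Let $\varkappa=K-\kappa_1$ for a rise and $\varkappa=\kappa_1$ for a fall. If $sF(0)=u$, the slope constraint forces a cost of at least $\{u_+^3+(1-u)_+^3\}/(3\varkappa)$. A centred linear ramp attains the minimum, so $\Gamma=1/(12\varkappa)$. With an exponential kernel, the limiting power is then governed by
\[
\Theta^2\Gamma=\lim_{n\to\infty}\frac{n|\delta|^3M_*^3}{12\varkappa\beta m_*^2}.
\]
Evidence about the mechanism is cubic in the step size, whereas the jump information of \cite[Section 3.2]{kbp} is quadratic.

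\section{Application to the benchmark steps and the Gambian fit}
\label{sec:app}

The simulations in \cite{kbp} use $\beta=1$, $t^\ast=50$ and the levels $0.25$ and $0.75$, so $v=0.52$. For $\alpha=0.05$, Theorems~\ref{thm:step} and~\ref{thm:jump} give the following limits as $n\to\infty$.

\begin{center}
\begin{tabular}{lll}
\toprule
True change & Null hypothesis & Best limiting power\\
\midrule
Infectivity, $0.25\to0.75$ & Susceptibility & below $5.6\%$\\
Infectivity, $0.75\to0.25$ & Susceptibility & below $19\%$\\
Susceptibility, $0.25\to0.75$ & Background & below $5.6\%$\\
Susceptibility, either step & Infectivity & $100\%$\\
\bottomrule
\end{tabular}
\end{center}

For pneumococcal disease in The Gambia, \cite{kbp} estimate a linear decline in productivity from about $0.48$ to $0.21$ over about $800$ days. Suppose this is the true infectivity profile, with an exponential kernel and an empty initial history. At every background level, Proposition~\ref{prop:finite} gives
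\[
\mathcal E\le\frac{0.27^2}{0.52^5\cdot800\,\beta}<\frac{0.0024}{\beta},
\]
with $1/\beta$ in days. For an illustrative mean delay of two weeks, $\mathcal E<0.034<\kl(0.12\|0.05)$. No $5\%$ test of variable susceptibility would then reach power $12\%$, however large the population under surveillance.

\section{Conclusion}

When an interior susceptibility or background profile reproduces the mean of a Hawkes process with bounded kernel, the best power for rejecting that mechanism converges to the spectral quantity \eqref{eq:Pi}, which is less than one. For an exponential kernel and a single rise in infectivity after a long subcritical period, this limit barely exceeds the level. Jumps in the mean escape the obstruction, and Theorem~\ref{thm:jump} gives their exact value as evidence.

Several questions remain open. Our optimal tests are tuned to the alternative and use a known kernel, so the upper bounds extend to unknown kernels but attainment need not. We have not treated unbounded kernels, where close pairs of events may add information. Finally, we do not know whether the multiplicative bounds of Theorem~\ref{thm:step} hold at every finite background level.

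\end{document}
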